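# Maximal deviation and minimax risk of density estimators for functions of two observations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study uniform estimation of the density of a smooth symmetric function of two independent real observations. The level curves are assumed to be compact and regular, with nondegenerate vertical tangents at distinct abscissae, as for the sum of two squares. On the relevant interval the observations have a positive density of Hölder smoothness $s>1/2$. We show that the minimax risk for the standardized sup-norm loss is
$$n^{-1/2}\Big(\frac{\sqrt2}{2s+1}\log n-\frac{3}{2\sqrt2}\log\log n+O(1)\Big).$$
The second term is Bramson's correction for the maximum of branching Brownian motion. The local U-statistic attains this expansion. It still does so with a data-driven bandwidth when only an upper bound for $s$ is known. For undersmoothing bandwidths of larger order than $(\log n)^2/n$, its centered maximal deviation converges to a randomly shifted Gumbel law.

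**Keywords** Local U-statistic · log-correlated process · minimax risk · adaptive bandwidth · Hoeffding decomposition

**Mathematics Subject Classification (2020)** 62G07 · 62G20 · 60G70

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on the real line, and let $q$ be a known symmetric function. For the density $p$ of $q(X_1,X_2)$, Frees (1994) introduced the local U-statistic
$$\hat p_b(z)=\frac{2}{n(n-1)}\sum_{i<j}k_b(z-q(X_i,X_j)),\qquad k_b(t)=k(t/b)/b.$$
Under integrability conditions on the conditional density of $q(X_1,X_2)$ given $X_1$, it is $\sqrt n$-consistent and obeys functional central limit theorems; see Schick and Wefelmeyer (2004) and Giné and Mason (2007).

Schick and Wefelmeyer (2009a,b) examined the limits of this theory for $q(x,y)=|x|^\nu+|y|^\nu$. At a fixed point the estimator typically behaves like a sample mean if $\nu<2$ and like a kernel estimator if $\nu>2$. For $\nu=2$ its variance is proportional to $\log(1/b)/n$, and there is no functional central limit theorem. We ask what replaces that theorem, and whether another estimator can do better.

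The case $\nu=2$ is the model for smooth $q$. A closed level curve has vertical tangents, and a nondegenerate tangency gives the conditional density the same singularity as for the sum of squares. Call a point with $q_y=0$ a *fold*. We fix a compact interval $I$ of positive length and a number $S>1/2$, and assume the following throughout.

(Q) *The function $q$ is symmetric and $C^\infty$. There are compact intervals $I'$ and $\mathcal X$ such that $I$ lies in the interior of $I'$ and $q^{-1}(I')$ in the interior of $\mathcal X^2$. For $z\in I'$ the set $\{q=z\}$ is not empty and contains no critical point of $q$. Its folds satisfy $q_{yy}\ne0$ and have distinct first coordinates.*

(K) *The kernel $k$ is $C^1$ and vanishes outside $[-1,1]$, with $\int k=1$ and $\int t^ik(t)\,dt=0$ for all integers $1\le i\le S+1$.*

Condition (Q) holds for every $I$ above the minimum of a smooth symmetric $q$ that has a positive definite Hessian and tends to infinity. It also holds for $q(x,y)=a(x)+a(y)$ if $a$ is smooth, tends to infinity and has finitely many critical points, all nondegenerate and with distinct values. Here $I$ must lie in the range of $q$ and contain no sum of two critical values of $a$.

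Let $(x_l(z),y_l(z))$, $l=1,\dots,r$, be the folds at level $z$, with $x_1<\dots<x_r$. Put
$$\sigma^2(z)=\sum_{l=1}^r\frac{8f(x_l(z))f^2(y_l(z))}{|q_xq_{yy}|(x_l(z),y_l(z))}.\tag{1.1}$$
For the sum of squares this is the variance constant found by Schick and Wefelmeyer. The loss of an estimator $\tilde p$ is
$$\ell(\tilde p)=\sqrt n\,\sup_{z\in I}\frac{|\tilde p(z)-p(z)|}{\sigma(z)}.$$
Let $\mathcal F(s,L)$ consist of the densities whose restriction to $\mathcal X$ is at least $1/L$ and has Hölder norm of order $s$ at most $L$. We always take $1/2<s\le S$ and $L>\max(|\mathcal X|,1/|\mathcal X|)$. Write
$$m(T)=\sqrt2\,T-\frac3{2\sqrt2}\log T.$$

**Theorem 1** *Let $f\in\mathcal F(s,L)$, $nb^{2s+1}\to0$ and $nb/\log^2n\to\infty$. Then*
$$P\big(\ell(\hat p_b)-m(\log(1/b))\le x\big)\to E\exp(-Ze^{-\sqrt2x}),\qquad x\in\mathbb R,$$
*for a positive finite random variable $Z$ whose law does not depend on the bandwidth sequence. We have $EZ=\infty$, so the limit is not a Gumbel law.*

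**Theorem 2** *With the infimum taken over all estimators,*
$$\inf_{\tilde p}\sup_{f\in\mathcal F(s,L)}E\,\ell(\tilde p)=\frac{\sqrt2}{2s+1}\log n-\frac3{2\sqrt2}\log\log n+O(1).\tag{1.2}$$
*The maximal risk of $\hat p_b$ with $b\asymp n^{-1/(2s+1)}$ has the same expansion.*

Theorem 3 below gives one data-driven bandwidth that attains (1.2) for all $s\in(1/2,S]$ and all $L$.

For ordinary density estimation, Bickel and Rosenblatt (1973) obtained a Gumbel limit, and Korostelev and Nussbaum (1999) found the leading constant of the minimax sup-norm risk. Chen and Kato (2020) approximate suprema of U-processes by Gaussian and bootstrap suprema without requiring a limit law. The centering $m$ goes back to Bramson (1978). Limit laws for maxima of log-correlated Gaussian fields are due to Bramson, Ding and Zeitouni (2016), Madaule (2015), and Ding, Roy and Zeitouni (2017). We use the theorems of the last paper and the familiar splitting into a coarse and a fine field.

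Those theorems do not apply directly. Our maximum is two-sided, and different folds can create logarithmic singularities of the covariance away from the diagonal. The lower bound in Theorem 2 meets another difficulty. The prior must respect the Hölder constraint, so the posterior is not Gaussian, and yet its expected maximum is needed up to a constant. We obtain this from a comparison in the convex order.

Section 2 states the propositions behind Theorems 1 and 2 and gives the adaptive result. Section 3 contains the proofs.

## 2 Results

Affine changes of the observations and of $q$ preserve the loss and multiply the bandwidth by a constant. We may therefore take $I=\mathcal X=[0,1]$. We write $\|\cdot\|$ for the sup-norm on $I$ and $T=\log(1/b)$. The positive constants $c$ and $C$ are uniform over $\mathcal F(s,L)$. It is understood that $b$ is small and $n$ is large.

The density of $q(x,X_2)$ at $z$ is
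$$\psi(z,x)=\sum_{y:\,q(x,y)=z}\frac{f(y)}{|q_y(x,y)|},$$
and $p(z)=E\psi(z,X_1)$. With $\psi_b(z,x)=\int k_b(z-t)\psi(t,x)\,dt$, the Hoeffding decomposition reads
$$\hat p_b(z)=k_b*p(z)+\frac2n\sum_{i=1}^n\big(\psi_b(z,X_i)-k_b*p(z)\big)+U_b(z),$$
where $U_b(z)$ is a degenerate U-statistic. The bias is smaller by a factor $\sqrt b$ than the usual bound for a kernel estimator of $f$.

**Proposition 1** *We have $\|k_b*p-p\|\le Cb^{s+1/2}$.*

A *window* is a bounded function $\kappa$ with integral one and support in $[-2,2]$. Constants will depend on it only through its sup-norm. Let $\mathbb G$ be the centered Gaussian process indexed by square-integrable functions of $X_1$, with the covariance of these functions. Put
$$Y_b^\kappa(z)=\mathbb G\Big(\int\kappa_b(z-t)\frac{2\psi(t,\cdot)}{\sigma(t)}\,dt\Big),\qquad Y_b=Y_b^k,$$
and let $\Gamma_b^\kappa$ be the covariance function of $Y_b^\kappa$. Define
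$$\Lambda_b^\kappa(t)=-\iint\kappa(u)\kappa(v)\log|t-b(u-v)|\,du\,dv=T+\Lambda_1^\kappa(t/b).$$
The function $\Lambda_1^\kappa$ is continuous, and $\Lambda_1^\kappa(t)+\log|t|\to0$ as $|t|\to\infty$. Thus $\Lambda_b^\kappa(t)=-\log(|t|\vee b)+O(1)$. With $k^\wedge$ the Fourier transform of $k$, let
$$d(z,z')=\min_{l,l'}|x_l(z)-x_{l'}(z')|,\qquad \varsigma_\Delta^2=\int_0^\infty|k^\wedge(\xi)-k^\wedge(e^{-\Delta}\xi)|^2\,\frac{d\xi}\xi$$
for $\Delta=1,2,\dots$. Note that $\varsigma_\Delta>0$ and $\varsigma_\Delta^2=\Delta+O(1)$.

**Proposition 2** *There are $0<\delta\le1/2$, $1/2\le\rho<1$ and a continuous function $R$, with $|R|\le C$, such that the following hold for $z,z'\in I$.*

1. *If $|z-z'|\le\delta$, then $\Gamma_b^\kappa(z,z')=\Lambda_b^\kappa(z-z')+R(z,z')+O(b^c)$.*
2. *We have $-C\le\Gamma_b^\kappa(z,z')\le C-\log(d(z,z')\vee b)$. If $|z-z'|\ge\delta/2$, the logarithm may be multiplied by $\rho$.*
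3. *As $b\to0$, $\Gamma_b^\kappa$ converges uniformly on each set $\{d\ge\varepsilon\}$, $\varepsilon>0$, to a limit that does not depend on $\kappa$.*
4. *The process $V=Y_b-Y_{be^{-\Delta}}$ satisfies $\operatorname{Var}V(z)=\varsigma_\Delta^2+O(b^c)$ and $|\operatorname{Cov}(V(z),V(z'))|\le C\Delta\,(b/d(z,z'))^{1/2}$.*

**Proposition 3** *The sample and $\mathbb G$ can be coupled so that, for all $b$ with $nb\ge\log^2n$,*
$$E\big\|\sqrt n(\hat p_b-k_b*p)/\sigma-Y_b\big\|\le C\big(b^{1/2}+(nb)^{-1/2}\big)\log n.$$

The next two propositions describe the maximum of $|Y_b|$. Let $N_b=\lceil1/b\rceil$ and call the intervals $[v/N_b,(v+1)/N_b)$, $0\le v<N_b$, *cells*. Let $G_i$ be the set of multiples of $2^{-i}/N_b$ in $[0,1)$.

**Proposition 4** *For every union $B$ of cells, with Lebesgue measure $|B|$,*
$$E\exp\big(\sup_B|Y_b|-m(T)\big)\le C|B|^{1/4}.$$
*Moreover, $E(\|Y_b\|-\max_{G_i}|Y_b|)\le C(1+i)2^{-i}$.*

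**Proposition 5** *As $b\to0$, the law of $\|Y_b\|-m(T)$ converges to a limit of the form given in Theorem 1, with $EZ=\infty$.*

**Proposition 6** *Every estimator satisfies $\sup_{f\in\mathcal F(s,L)}E\,\ell(\tilde p)\ge m\big(\tfrac{\log n}{2s+1}\big)-C$.*

Theorem 1 follows from Propositions 1, 3 and 5. Theorem 2 follows from Propositions 1, 3, 4 and 6.

To choose the bandwidth we use the method of Lepski (1991). Its usual analysis by the triangle inequality loses a constant factor in the risk. With the threshold below, the loss is only an additive constant.

Let $\hat f$ be the kernel estimator of $f$ with uniform kernel and bandwidth $n^{-1/4}$. Define $\hat\sigma$ by (1.1) with $\min(\hat f,\log n)$ in place of $f$. Put
$$b_j=e^{-j},\qquad t_j=(2j+12\log\log n)^{1/2},$$
and let $\mathcal J$ be the set of integers between $(\log n)/(2S+1)$ and $(\log n)/2$. Let $\hat\jmath$ be the smallest $j\in\mathcal J$ such that
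$$\sqrt n\,|\hat p_{b_j}(z)-\hat p_{b_{j'}}(z)|\le\hat\sigma(z)(1+t_{j'}\varsigma_{j'-j})\quad\text{for all }z\in I\text{ and all }j'>j\text{ in }\mathcal J.\tag{2.1}$$

**Theorem 3** *Let $\hat b=b_{\hat\jmath}$. For every $s\in(1/2,S]$ and every $L$, the maximal risk of $\hat p_{\hat b}$ over $\mathcal F(s,L)$ has the expansion (1.2).*

We do not identify the law of $Z$ or the bounded term in (1.2). Our results also do not cover $s\le1/2$ or the degenerate folds that arise for $\nu>2$.

## 3 Proofs

We begin with the geometry. At a fold the map $(q,q_y)$ has Jacobian $q_xq_{yy}\ne0$. Hence $r$ is constant on $I'$, the folds depend smoothly on $z$, and $x_l'=1/q_x\ne0$. Near the $l$-th fold the level curve satisfies
$$x-x_l=-\frac{q_{yy}}{2q_x}(y-y_l)^2+O(|y-y_l|^3),\qquad q_y(x,y)=q_{yy}\,(y-y_l)+O(|y-y_l|^2),\tag{3.1}$$
with coefficients evaluated at the fold. Put $d_z(x)=\min_l|x-x_l(z)|$. By compactness, on the whole level curve,
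$$|q_y|\ge c\,d_z(x)^{1/2}\quad\text{and}\quad|q_y|\ge c\min_l|y-y_l(z)|.\tag{3.2}$$
The sum defining $\psi$ has a bounded number of terms, so $\psi(z,x)\le Cd_z(x)^{-1/2}$.

If $d_z(x)\ge C|z-z'|$, the roots $y$ move with speed $O(d_z(x)^{-1/2})$ as the level passes from $z$ to $z'$. Since $f$ is Hölder with exponent $1/2$, we then have
$$|\psi(z',x)-\psi(z,x)|\le C|z-z'|^{1/2}d_z(x)^{-3/4}+C|z-z'|\,d_z(x)^{-3/2}.\tag{3.3}$$
Bounding the two terms separately for the remaining $x$ gives
$$\|\psi(z',\cdot)-\psi(z,\cdot)\|_1\le C|z-z'|^{1/2}.\tag{3.4}$$
The same holds for the function $\tilde\psi$ obtained by replacing $f(y)$ with $q_x(x,y)f(y)$. Since $\partial_x\psi_b(z,x)=-\int(k_b)'(z-t)\tilde\psi(t,x)\,dt$ and $\int k'=0$,
$$\|\psi_b(z,\cdot)-\psi(z,\cdot)\|_1\le Cb^{1/2},\qquad\|\partial_x\psi_b(z,\cdot)\|_1\le Cb^{-1/2}.\tag{3.5}$$

*Proof of Proposition 1.* By a partition of unity and symmetry, it suffices to treat the contribution to $p$ of a small rectangle on which $q_x\ne0$. There we solve $q(x,y)=t$ as $x=\bar x(t,y)$. The contribution is $\int f(\bar x(t,y))\omega(t,y)f(y)\,dy$, with $\omega$ smooth and compactly supported in the domain of $\bar x$.

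Write $\mathcal D\Phi(y)=\int k_b(z-t)\Phi(t,y)\,dt-\Phi(z,y)$, and let $F$ be the distribution function of $f$. Taylor expansion gives
$$H:=\mathcal D[f(\bar x)\omega]=O(b^s),\qquad G:=\mathcal D[F(\bar x)\omega]=O(b^{s+1}).$$
We must bound $\int Hf$. With $\vartheta(y)=\bar x_y(z,y)$,
$$G'=\vartheta H+\mathcal D[(\bar x_y-\vartheta)f(\bar x)\omega]+\mathcal D[F(\bar x)\omega_y]=\vartheta H+O(b^{s+1}),$$
because $\bar x_y-\vartheta$ is $t-z$ times a smooth function.

Consider an interval of length at most $a$ and at distance at least $a\ge\sqrt b$ from all $y_l(z)$. There $|\vartheta|\ge ca$ by (3.2). Dividing by $\vartheta$ and integrating by parts shows that the integral of $H$ over any subinterval is $O(b^{s+1}/a)$.

Smoothing at scale $b/a$ gives $f=f_1+f_2$ with $|f_1|\le C(b/a)^{1/2}$, $|f_2|\le C$ and $|f_2'|\le C(a/b)^{1/2}$. Bound the integral of $Hf_1$ directly and integrate $Hf_2$ by parts. The interval then contributes at most $Cb^s(\sqrt{ab}+b/a)$. The sum over dyadic $a\in[\sqrt b,1]$ is $O(b^{s+1/2})$. So is the contribution of the points within $2\sqrt b$ of some $y_l(z)$. □

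*Proof of Proposition 2.* Put $\Psi_z=2\psi(z,\cdot)\sqrt f/\sigma(z)$. Then $\Gamma_b^\kappa$ is obtained by smoothing
$$\Gamma(z,z')=\langle\Psi_z,\Psi_{z'}\rangle-\frac{4p(z)p(z')}{\sigma(z)\sigma(z')}$$
with $\kappa_b$ in both arguments. Let $g(t)=t^{-1/2}\mathbf 1[0<t<1]$, let $e_l$ be the sign of $-q_xq_{yy}$ at the $l$-th fold, and let $w_l^2$ be the $l$-th term of (1.1) divided by $\sigma^2$. Then $w_l\ge c$ and $\sum w_l^2=1$. The functions $w_l$, $\sigma$ and $p$ are Hölder with exponent $1/2$. By (3.1),
$$\Psi_z(x)=\sum_lw_l(z)\,g\big(e_l(x-x_l(z))\big)+\Xi_z(x),\qquad|\Xi_z|\le Cd_z^{-1/4}\mathbf 1_{[-1,2]}.$$
By (3.4), each term is a Hölder function of $z$ with values in $L_1$. The $g$-terms are bounded in $L_{7/4}$, and $\Xi_z$ is bounded in $L_{7/2}$. By interpolation they are Hölder in $L_{3/2}$ and $L_3$, respectively. Hence all inner products involving $\Xi$ are Hölder in $(z,z')$.

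Put $t_{ll'}=|x_l(z)-x_{l'}(z')|$. If $e_l=e_{l'}$, the two translates of $g$ have inner product $-\log t_{ll'}+2\log(1+\sqrt{1-t_{ll'}})$. Otherwise the inner product is $0$ or $\pi$, according to the order of the two points. Thus $\Gamma$ is continuous on $\{d>0\}$, which gives part 3.

Choose $\delta$ so that $t_{ll'}\ge c$ for $l\ne l'$ and $|z-z'|\le2\delta$. On this strip $R=\Gamma+\log|z-z'|$ is Hölder, since $x_l'\ne0$ and $\sum w_l^2=1$. This gives part 1.

As the $x_l$ are bi-Lipschitz, smoothing the logarithms yields
$$\Gamma_b^\kappa(z,z')=-\sum_{e_l=e_{l'}}w_l(z)w_{l'}(z')\log(t_{ll'}\vee b)+O(1).$$
For small $c$, the pairs with $t_{ll'}<c$ form a partial matching. Their weights sum to at most one by the Cauchy–Schwarz inequality. If $|z-z'|\ge\delta/2$, the smaller of $x_1(z)$ and $x_1(z')$ is unmatched, and the sum is at most $(1-\min w_1^2)^{1/2}$. This proves part 2.

The variance in part 4 follows from the form of $\Gamma$ on the strip and the identity
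$$\log|t'/t|=\int_0^\infty(\cos t\xi-\cos t'\xi)\,\frac{d\xi}\xi.\tag{3.6}$$
Put $\Phi_z=\int(k_b-k_{be^{-\Delta}})(z-t)\Psi_t\,dt$. The covariance of $V$ is $\langle\Phi_z,\Phi_{z'}\rangle+O(b)$, so $\|\Phi_z\|_2^2\le C\Delta$. This settles the case $d(z,z')\le Cb$. Otherwise let $a=d(z,z')/2$. By (3.3), the $L_2$-norm of $\Phi_z$ on $\{d_z\ge a\}$ is at most $C(b/a)^{1/2}$. Every $x$ has $d_z(x)\ge a$ or $d_{z'}(x)\ge a$, and part 4 follows. □

*Proof of Proposition 3.* By Komlós, Major and Tusnády (1975), the empirical process can be coupled with a Brownian bridge at expected sup-distance $O(n^{-1/2}\log n)$. Integrate by parts and use (3.5). This shows that $\sqrt n$ times the linear term of the Hoeffding decomposition has expected sup-distance $O((nb)^{-1/2}\log n)$ from $2\mathbb G(\psi_b(z,\cdot))$.

The process $2\mathbb G(\psi_b(z,\cdot))/\sigma(z)-Y_b(z)$ has variance $O(bT)$, by the Hölder continuity of $\sigma$ and Proposition 2 for the window $|k|/\|k\|_1$. Its increments have standard deviation at most $Cb^{-2}|z-z'|^{1/2}$. By Dudley's inequality its expected sup-norm is $O(\sqrt b\log n)$.

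For a bounded degenerate kernel $H$ and $x\ge1$, the inequality of Giné, Latała and Zinn (2000) implies
$$P\Big(\Big|\sum_{i<j}H(X_i,X_j)\Big|>C\big(nx(EH^2)^{1/2}+(\sqrt n\,x^{3/2}+x^2)\sup|H|\big)\Big)\le Ce^{-x}.$$
The kernel of $U_b(z)$ has $EH^2\le C/b$ and $\sup|H|\le C/b$, and it is Lipschitz in $z$ with constant $C/b^2$. A union bound over $n^3$ equidistant points gives $E\|U_b\|\le C\log n/(n\sqrt b)$. □

We now collect the Gaussian tools. A centered Gaussian vector $\varphi=(\varphi_v)_{0\le v<N}$, $N\ge3$, is a *log-vector* with constant $A$ if
$$\Big|\operatorname{Cov}(\varphi_u,\varphi_v)-\log\frac N{1+|u-v|}\Big|\le A.$$
By Proposition 2, the restriction of $\pm Y_b^\kappa$ to a grid with mesh of order $b$, in an interval of length between $\delta/2$ and $\delta$, is a log-vector with $\log N=T+O(1)$.

Let $\mathcal M$ be the class of laws with distribution function $E\exp(-Ze^{-\sqrt2x})$, $0<Z<\infty$. These are the laws of a fixed Gumbel variable plus an independent shift. Tightness of the sums implies tightness of the shifts, so $\mathcal M$ is weakly closed.

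We use the following results of Ding, Roy and Zeitouni (2017). They are contained in Proposition 1.1, Theorems 1.2–1.4 and Lemma 2.2 of the arXiv version. Here $m=m(\log N)$, and the constants depend only on $A$.

(D1) For a log-vector, $E|\max\varphi-m|\le C$. For every set $B$ of indices and every real $x$,
$$P(\max_B\varphi>m+x)\le C(\#B/N)^{1/2}(x\vee1)e^{-\sqrt2x}.$$

(D2) For each $x\ge1$ and all large $N$, $P(\max\varphi>m+x)\ge cxe^{-\sqrt2x}$.

(D3) Suppose a sequence of log-vectors has covariances $\log N+\Lambda(u-v)+R(u/N,v/N)+o(1)$ uniformly, where $R$ is continuous on $[0,1]^2$ and $\Lambda(v)+\log|v|$ has a finite limit as $|v|\to\infty$. Then the law of $\max\varphi-m$ converges to an element of $\mathcal M$.

Integrating the tail bound in (D1) over $e^x\ge(\#B/N)^{1/4}$ gives
$$E\exp(\max_B\varphi-m)\le C(\#B/N)^{1/4}.\tag{3.7}$$
We also use the standard interpolation formula. If $U$ and $U'$ are independent centered Gaussian vectors with covariance difference $D$, and $U_\theta=\sqrt\theta\,U+\sqrt{1-\theta}\,U'$, then
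$$\frac d{d\theta}EH(U_\theta)=\frac12\sum_{u,v}D_{uv}\,E\,\partial_u\partial_vH(U_\theta).\tag{3.8}$$
Write $M_\lambda(\varphi)=\lambda^{-1}\log\sum_ve^{\lambda\varphi_v}$. Its gradient is the probability vector $\pi_v=e^{\lambda(\varphi_v-M_\lambda)}$, and its Hessian is $\lambda(\pi_u\mathbf 1[u=v]-\pi_u\pi_v)$.

**Lemma 1** *There is an absolute constant $\lambda_0\ge1$ such that every log-vector satisfies $E\exp(M_{\lambda_0}(\varphi)-m(\log N))\le C$, with $C$ depending only on $A$.*

*Proof.* For an integer $K\ge1$ let $\zeta^K$ be an independent stationary Gaussian sequence with covariance $\log_+(K/(1+|v|))$. It exists by Pólya's criterion. Then $\varphi'_v=\varphi_{\lfloor v/K\rfloor}+\zeta_v^K$, $0\le v<NK$, is a log-vector with constant $A+2$.

Let $\varphi_{(i)}$ be the $i$-th largest coordinate of $\varphi$. The variables $\zeta^K_{Kv}$ are independent with variance $\log K$, so
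$$E(\max\varphi'\mid\varphi)\ge\varphi_{(i)}+c_0\sqrt{\log K\log i}$$
for an absolute constant $c_0>0$. By Jensen's inequality and (3.7),
$$E\exp(\varphi_{(i)}-m(\log N))\le C\exp\big(\sqrt2\log K-c_0\sqrt{\log K\log i}\big).$$
Fix an integer $a$ with $c_0\sqrt a\ge1+\sqrt2$. For $K=2^j$ and $i=2^{aj}\le N$ the bound is $C2^{-j}$. For $\lambda\ge1$ we have $e^{M_\lambda}\le\sum_j2^{a(j+1)/\lambda}\exp\varphi_{(2^{aj})}$. Take $\lambda_0=2a$. □

**Lemma 2** *Let $\tau\ge0$, $N\ge3$, $\lambda\ge\lambda_0$ and $\gamma=\sqrt2/(1+\rho)$. Let $\varphi$ and $\varphi'$ be jointly centered Gaussian vectors of length at most $N$. Suppose each has covariances within $A$ of $\tau+\log(N/(1+|u-v|))$, and the cross-covariances are at most $\rho\tau+A$. Then, with $C$ depending on $A$ and $\lambda$,*
$$E\exp\big(\gamma[M_\lambda(\varphi)+M_\lambda(\varphi')-2m(\tau+\log N)]\big)\le C(1+\tau)^3e^{-2\tau/(1+\rho)}.$$

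*Proof.* Put $H=\exp(\gamma M_\lambda(\varphi)+\gamma M_\lambda(\varphi'))$. Its second derivatives across the two vectors are nonnegative, and the absolute values of all its second derivatives sum to at most $C\lambda H$.

By (3.8) and Gronwall's inequality, $EH$ is at most a constant times its value for the vectors $\sqrt\tau\xi+\zeta$ and $\sqrt\tau\xi'+\zeta'$. Here $\zeta,\zeta'$ are independent copies of $\zeta^N$, and $(\xi,\xi')$ is an independent standard normal pair with correlation $\rho$. Since $\gamma\le1$, Lemma 1 bounds this value by $C\exp(\gamma^2(1+\rho)\tau+2\gamma m(\log N))$. Finally,
$$m(\log N)-m(\tau+\log N)\le-\sqrt2\,\tau+\tfrac32\log(1+\tau).\qquad\square$$

*Proof of Proposition 4.* Put $\varepsilon=2^{-i-1}$ and $\kappa=k+\big(k(\cdot+\varepsilon/(bN_b))-k\big)/\varepsilon$. These windows are bounded uniformly in $i$, and
$$Y_b(z+\varepsilon/N_b)=(1-\varepsilon)Y_b(z)+\varepsilon Y_b^\kappa(z).$$
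Let $\mu_i$ and $\tilde\mu_i$ be the maxima over $G_i\cap B$ of $|Y_b|-m(T)$ and of $(|Y_b|\vee|Y_b^\kappa|)-m(T)$. Then $\mu_{i+1}\le(1-\varepsilon)\mu_i+\varepsilon\tilde\mu_i$.

The set $G_i\cap B$ consists of $2^i$ translates of $G_0\cap B$, so (3.7) gives $Ee^{\tilde\mu_i}\le C2^i|B|^{1/4}$. By Hölder's inequality, the numbers $a_i=|B|^{-1/4}Ee^{\mu_i}$ satisfy $a_{i+1}\le a_i^{1-\varepsilon}(C2^i)^\varepsilon$. They are therefore bounded, and the first claim follows by continuity of $Y_b$.

For $B=[0,1)$ we have $E(\mu_{i+1}-\mu_i)\le\varepsilon(E\tilde\mu_i-E\mu_0)\le C\varepsilon(1+i)$, by Jensen's inequality and (D1). Summation gives the second claim. □

*Proof of Proposition 5.* Write $m=m(T)$. The variables $\|Y_b\|-m$ are tight by Proposition 4 and (D1). Since $\mathcal M$ is closed, Proposition 4 reduces the convergence claim to showing that $\max_{G_i}|Y_b|-m$ has a limit law in $\mathcal M$ for each fixed $i$. Constants may now depend on $i$.

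Define $U$ on $[0,2)$ by $U(t)=Y_b(t)$ for $t<1$ and $U(t)=-Y_b(t-1)$ for $t\ge1$. We need its maximum over $G=G_i\cup(1+G_i)$.

*A comparison process.* Let $\eta>0$ be small and $\kappa=\frac12\mathbf 1_{[-1,1]}$. Form $\bar U$ from an independent copy of $Y_\eta^\kappa$ in the same way as $U$ from $Y_b$. Let $W$ be an independent stationary Gaussian process with covariance
$$\int_0^\infty\cos(t\xi)\,|k^\wedge(\xi/N_b)|^2\big(1-|\kappa^\wedge(\eta\xi)|^2\big)\frac{d\xi}\xi.$$
By (3.6), this differs from $\Lambda_b^k(t)-\Lambda_\eta^\kappa(t)$ by a term that tends to zero uniformly as $b\to0$.

Put $U'=\chi\bar U+W$ with $\chi(t)=\min(1,|t-1|/\eta)$. The covariance of $\chi\bar U$ is continuous on $[0,2]^2$. The grid $G$ has $N=2^{i+1}N_b$ points, and the construction makes sense for every $N$ if $N_b$ is read as $2^{-i-1}N$. By (D3), the law of $\max_GU'-m$ converges as $b\to0$ to some $\nu_\eta\in\mathcal M$.

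From now on, $o(1)$ refers to letting first $b$ and then $\eta$ tend to zero. Call $t,t'$ *close* if they lie on the same side of $1$ and $|t-t'|\le\delta$. On close pairs, $U$ and $\bar U+W$ have the same covariance up to $o(1)$, by part 1 of Proposition 2. So both split into a bounded number of log-vectors, with constants free of $\eta$.

Delete from $G$ the points within $\sqrt\eta$ of $1$. By (3.7), the maximum over the deleted points satisfies $Ee^{\max-m}\le C\eta^{1/8}$ for $U$ and for $\bar U+W$. The same holds for $W$ by Jensen's inequality, and hence for $U'\le W\vee(\bar U+W)$. By (D1), the deletion therefore changes the maxima of $U$ and $U'$ with probability $o(1)$.

On the remaining grid, $U'=\bar U+W$. The quantity $\lambda(M_\lambda-\max)$ decreases in $\lambda$. Thus Lemma 1 and (D1) give, for both processes,
$$0\le E(M_\lambda-\max)\le C/\lambda,\qquad\lambda\ge\lambda_0.\tag{3.9}$$

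*Interpolation.* Fix $\lambda\ge\lambda_0$ and a compactly supported $C^2$ function $\Theta$. Let $D$ be the covariance difference of $U$ and $U'$. By (3.8), the difference of the expectations of $\Theta(M_\lambda-m)$ under the two processes is at most
$$C\max_t|D_{tt}|+C\sup_\theta E\Big(\mathbf 1[M_\lambda(U_\theta)\ge m-C]\sum_{t,t'}\pi_t\pi_{t'}|D_{tt'}|\Big).\tag{3.10}$$
Close pairs contribute $o(1)$. All other pairs have $|t-t'|\ge\sqrt\eta$, so the covariance of $W$ is $o(1)$ on them. For such a pair let $d$ denote $d(z,z')$ at the corresponding levels. Fix an integer $\tau_0$. By part 3 of Proposition 2, the pairs with $d>e^{-\tau_0}$ contribute $o(1)$.

For an integer $\tau\in[\tau_0,T]$, consider the pairs that are not close and have $e^{-\tau-1}<d\vee b\le e^{-\tau}$. By part 2 of Proposition 2, $|D|\le C\tau$ on them. Since the $x_l$ are bi-Lipschitz, they are covered by $O(e^\tau)$ products $B\times B'$ of intervals of length at most $ce^{-\tau}$, each on one side of $1$.

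On such a product the cross-covariances of $U_\theta$ are at most $\rho\tau+C$. For intervals on the same side this is the upper bound in part 2, and for opposite sides it follows from the lower bound. So Lemma 2 applies with $N=\lceil Ce^{T-\tau}\rceil$. On the event in (3.10),
$$\pi(B)\le\pi(B)^{\gamma/\lambda}\le C\exp\big(\gamma[M_\lambda(U_\theta|_B)-m]\big),$$
and likewise for $B'$. These pairs therefore contribute at most
$$C\sum_{\tau\ge\tau_0}\tau^4e^{\tau-2\tau/(1+\rho)},$$
which tends to zero as $\tau_0\to\infty$ because $\rho<1$.

Hence (3.10) is $o(1)$. Letting $\lambda\to\infty$ in (3.9), we obtain
$$E\Theta(\max_GU-m)-\int\Theta\,d\nu_\eta=o(1).$$
By tightness, the law of $\max_GU-m$ and the laws $\nu_\eta$ converge to a common limit, which lies in $\mathcal M$.

Finally, the upper tail of the limit law of $\|Y_b\|-m$ is at most $e^{-\sqrt2x}EZ$. By (D2) it is at least $cxe^{-\sqrt2x}$ for large $x$. Thus $EZ=\infty$. □

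*Proof of Proposition 6.* Let $p_0$, $\sigma_0$, $\psi$ and $\Psi_z$ refer to the uniform density on $[0,1]$.

*Reduction to a sequence model.* Take compactly supported orthonormal wavelets $\omega_{jv}$ of smoothness greater than $S+1$. Use only those with $j_0\le j\le J$ whose support meets the projection of $q^{-1}(I')$. The level $j_0$ is fixed so that they are all supported in $[0,1]$. The level $J$ is the largest with $2^J\le\varepsilon n^{1/(2s+1)}$. For $|\theta_{jv}|\le A_j=(J-j+1)^2$ put
$$a_\theta=\frac1{2\sqrt n}\sum\theta_{jv}\omega_{jv},\qquad f_\theta=\Big(\sqrt{1-\|a_\theta\|_2^2}+a_\theta\Big)^2\mathbf 1_{[0,1]}.$$
The Hölder norm of $a_\theta$ is at most $C\varepsilon^{s+1/2}$, so $f_\theta\in\mathcal F(s,L)$ for a small fixed $\varepsilon$. Since $s>1/2$, we have $\sqrt n\sup a_\theta^2=O(n^{-c})$. Hence, uniformly in $\theta$,
$$\sqrt n\,(p-p_0)/\sigma_0=Q_\theta+O(n^{-c}),\qquad\sigma/\sigma_0=1+O(n^{-c}),$$
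where $Q_\theta(z)=\sum\theta_{jv}\langle\Psi_z,\omega_{jv}\rangle$.

Put $\Psi_{z,b}=2\psi_b(z,\cdot)/\sigma_0(z)$. By (3.5), for every level $j$,
$$\sum_v|\langle\Psi_z-\Psi_{z,b},\omega_{jv}\rangle|\le C(2^jb)^{1/2},\qquad\sum_v|\langle\Psi_{z,b},\omega_{jv}\rangle|\le C(2^jb)^{-1/2}.$$
Taking $b=2^{-j}$ gives $\sum_v|\langle\Psi_z,\omega_{jv}\rangle|\le C$, and so $\|Q_\theta\|\le CJ^3$.

Now take $b=2^{-J}$, and let $\xi$ have independent standard normal coordinates. The same bounds and Parseval's identity show that $Q_\xi$ has covariance $\langle\Psi_{z,b},\Psi_{z',b}\rangle+O(1)=\Gamma_b^k(z,z')+O(1)$. So $Q_\xi$ is a log-vector on the grid of mesh $2^{-J}$ in $[0,\delta]$. Let $M(\theta)$ be the maximum of $Q_\theta$ on this grid, and let $m=m(J\log2)$.

For densities on $[0,1]$ that are bounded away from zero and lie in a Hölder ball of order above $1/2$, the Le Cam distance between the sample and the observation $2\sqrt f\,dt+n^{-1/2}dW$, with $W$ a Brownian motion, is $O(n^{-c})$. This is the quantitative form of the theorem of Nussbaum (1996) in Ray and Schmidt-Hieber (2018, Theorem 2). Replacing $\sqrt{f_\theta}$ by $1+a_\theta$ costs another $O(n^{-c})$ in total variation.

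Estimators of $Q_\theta$ may be truncated at $\pm CJ^3$, so these steps change the risk by $o(1)$. It remains to show that estimating $Q_\theta$ from $y=\theta+\xi$ has minimax sup-norm risk at least $m-C$.

*Symmetrization.* Give the $\theta_{jv}$ independent uniform priors on $[-A_j,A_j]$, and reveal all $|\xi_{jv}|$ in addition to $y$. Put
$$\xi'_{jv}=\xi_{jv}\mathbf 1[\,|\theta_{jv}+2\xi_{jv}|\le A_j].$$
If both numbers $y_{jv}\pm|\xi_{jv}|$ lie in $[-A_j,A_j]$, the sign of $\xi_{jv}$ is conditionally uniform. Otherwise $\theta_{jv}$ is known and $\xi'_{jv}=0$. Thus $\theta+\xi'$ is known and $\xi'$ is conditionally symmetric. By the triangle inequality, the Bayes risk is at least $EM(\xi')$.

*Convex order.* Consider one coordinate and drop the indices. For $t>0$ let
$$\alpha(t)=P(|\xi'|\le t)-P(|\xi|\le t)=P(\xi'=0,\ |\xi|>t).$$
This function decreases. Since $P(\xi'=0\mid\xi)\le|\xi|/A$, it is at most $e^{-t^2/2}/A$. Therefore
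$$P(|\xi''|\le t)=\frac{P(|\xi|\le t)}{P(|\xi|\le t)+\alpha(t)}$$
defines a symmetric variable $\xi''$, which we take independent of everything else. Its tail is at most $Ce^{-t^2/2}/(A\min(t,1))$. For bounded $u$ this gives
$$Ee^{u\xi''}=1+\int_0^\infty u\sinh(ut)P(|\xi''|>t)\,dt\le1+Cu^2/A.\tag{3.11}$$
By construction, $|\xi'|\vee|\xi''|$ has the law of $|\xi|$. Averaging over the sign of the variable with the smaller modulus shows that $\xi'+\xi''$ dominates $\xi$ in the convex order. Also $\xi$ dominates $\xi'$, since both are symmetric and $|\xi'|\le|\xi|$.

These relations extend to vectors with independent coordinates. As $M$ is convex, (D1) gives
$$m-C\le EM(\xi)\le EM(\xi'+\xi'')\le\tfrac12EM(\xi')+\tfrac12EM(\xi'+2\xi'')\le\tfrac12EM(\xi')+\tfrac12EM(\xi+2\xi'').$$
By (3.11) and $\sum_j1/A_j\le2$, we have $E\exp(2\lambda_0Q_{\xi''}(z))\le C$ for every $z$. Bound the maximum by $M_{\lambda_0}$ and apply Jensen's inequality conditionally on $\xi$. With Lemma 1 this yields
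$$EM(\xi+2\xi'')\le EM_{\lambda_0}(Q_\xi)+C\le m+C.$$
Hence $EM(\xi')\ge m-C$. □

*Proof of Theorem 3.* Write $Y_j=Y_{b_j}$ and $\beta_j=\sqrt n(k_{b_j}*p-p)/\sigma$. By Proposition 1 there is $j^*=(\log n)/(2s+1)+O(1)$ in $\mathcal J$ with $\|\beta_j\|\le1/4$ for $j\ge j^*$.

*Negligible events.* The coupling errors of Proposition 3, summed over $\mathcal J$, have expectation $O(n^{-c})$. Let $\Omega$ be the event that these errors and $\|\hat\sigma/\sigma-1\|$ are at most $n^{-c}$. For small $c$, the inequalities of Markov and of Dvoretzky, Kiefer and Wolfowitz give $P(\Omega^c)=O(n^{-c})$.

Apart from the coupling errors, the loss is at most $\max_j\|Y_j\|+C\log n$ on $\Omega$, and at most $\max_j\|Y_j\|+C\log^3n$ always. For $\hat\jmath<j^*$ this follows from (2.1) with $j'=j^*$. By Proposition 4, $E\max_j\|Y_j\|^2\le C\log^2n$. So $\Omega^c$, and any event of probability $O(\log^{-2}n)$, contributes $O(1)$ to the risk and may be discarded.

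For $|z-z'|\le b_j$, the increment $Y_j(z)-Y_j(z')$ has variance at most $C|z-z'|^2b_j^{-2}\log n$. By Dudley's inequality and Gaussian concentration, we may thus assume that each $Y_j$ oscillates by at most $1/6$ over distances $b_j/\log^2n$.

If $\hat\jmath>j^*$, then on $\Omega$ we have $\|Y_{j^*}-Y_j\|>t_j\varsigma_{j-j^*}+1/3$ for some $j>j^*$. A union bound over grids of mesh $b_j/\log^2n$, with part 4 of Proposition 2, bounds the probability by
$$C\sum_je^{j-t_j^2/2}\log^2n=O(\log^{-3}n).$$

*The bias of a bandwidth that may be selected.* Fix $j<j^*$ and put $\Delta=j^*-j$ and $V=Y_j-Y_{j^*}$. On $\Omega\cap\{\hat\jmath=j\}$,
$$\|V+\beta_j\|\le2+t_{j^*}\varsigma_\Delta.\tag{3.12}$$
We may discard all $j$ for which (3.12) has probability at most $\log^{-3}n$. Consider one of the others.

For an integer $h\ge0$, let $B_h$ be the union of the cells, for the bandwidth $b_j$, on which $\sup|\beta_j|\in[h,h+1)$. Let $N_h$ be their number, and suppose $N_h\ge1$. In the closure of each such cell choose a point with $|\beta_j|\ge h$.

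For given $z$, at most $C\log^8n$ of these points $z'$ have $d(z,z')\le b_j\log^8n$. By part 4 of Proposition 2 we can therefore keep $N'\ge\max(1,N_h/\log^9n)$ points at which the correlations of $V$ are $O(\log^{-4}n)$. Standardize $V$ at these points and multiply it by the sign of $\beta_j$. With probability above $1-\log^{-3}n$, the largest of these variables exceeds
$$u_h=\sqrt{2\log N_h}-\frac{C\log\log n}{\sqrt{\log N_h+\log\log n}}.$$
Indeed, Slepian's inequality reduces this to independent variables, up to a negligible common term. If $\log N'>2\log\log n+1$, use $P(\max\le x)\le\exp(-N'P(\xi>x))$ with $\xi$ standard normal and $x^2=2\log N'-4\log\log n$. Otherwise a single variable suffices.

This event and (3.12) must intersect. We obtain the deterministic inequality
$$h\le3+\varsigma_\Delta(t_{j^*}-u_h).\tag{3.13}$$

*The case $\Delta\le\varepsilon j$.* Put $a=\log(1/|B_h|)=j-\log N_h+o(1)$. Treating $a\le j/2$ and $a>j/2$ separately, we find
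$$t_{j^*}-u_h\le C(\Delta+a+\log\log n)/\sqrt j.$$
For a small fixed $\varepsilon$, (3.13) then gives $h\le3+(\Delta+a)/8$. Thus $|B_h|^{1/4}\le Ce^{\Delta/4-2h}$, and Proposition 4 yields
$$E\exp(\|Y_j+\beta_j\|-m(j))\le C\sum_he^h|B_h|^{1/4}\le Ce^{\Delta/4}.$$
The bound also holds for $j=j^*$. Since $m(j^*)-m(j)\ge\Delta$, summation over $j$ and Jensen's inequality give
$$E\max_j\big(\|Y_j+\beta_j\|-m(j^*)\big)_+\le C,$$
with the maximum over $j^*$ and the retained $j$ of this case.

*The case $\Delta>\varepsilon j$.* Now $j$ and $\Delta$ are both of order $\log n$. By (3.13),
$$h\le\sqrt{2\Delta}\,\big(\sqrt{j^*}-\sqrt{\log N_h}\big)+o(\log n),$$
so only $O(\log^2n)$ pairs $(j,h)$ occur. For each pair, a union bound over the grid of mesh $b_j/\log^2n$ gives
$$\sup_{B_h}|Y_j|\le\sqrt{2j\log N_h}+o(\log n)$$
outside an event of probability $O(\log^{-4}n)$. Discard these events and add the last two inequalities. As $0\le\log N_h\le j^*$,
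$$\|Y_j+\beta_j\|\le\sqrt{2j^*\max(j,\Delta)}+o(\log n)\le(\sqrt2-c)j^*\le m(j^*).$$

The maximal risk is therefore at most $m(j^*)+C$. Proposition 6 gives the matching lower bound. □
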